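\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{model}{Model}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ct}{^{\mathsf H}}

\begin{document}

\title{Exact stability conditions for multiproduct Cournot duopoly games with unit-elastic demands and proportional quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Su found that nine Cournot duopoly games with unit-elastic demand and costs $c_iq^2$ are locally stable for all parameter values. We determine exactly how far this extends when the firms make several products, each with unit-elastic demand, at costs $c_iq\tp Aq$ with $A$ positive definite. In eight of the games, local stability for all cost levels and market sizes holds if and only if $A^{-1}$ has no negative entry. In the ninth it holds for every $A$. In the five games built on best responses, the same condition gives global convergence, with a contraction factor independent of the costs and of the number of products. For every $A$ violating the condition, naive best responses have a chaotic invariant set at suitable parameter values. In the four games with local monopolistic approximation, all trajectories that start positive stay positive and converge if and only if $A$ has no positive off-diagonal entry. With two products, an arbitrarily weak diseconomy of scope therefore destroys unconditional local stability in eight of the nine games.
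\end{abstract}

\section{Models}

Two firms sell the same $m\ge1$ products. Their output vectors at period $t$ are $x(t)$ and $y(t)$, and $Q=x+y$. Consumers with Cobb--Douglas utility spend a fixed amount $w_k>0$ on product $k$, so its price is $w_k/Q_k$. We call $w_k$ the size of market $k$. Products, quotients and inequalities of vectors are taken componentwise, $[v]$ is the diagonal matrix with diagonal $v$, and $\succeq$ is the positive semidefinite order.

The cost of firm $i$ is $C_i(q)=\frac12q\tp A_iq$, where $A_i$ is symmetric and positive definite. The costs are \emph{proportional} if $A_i=2c_iA$, that is,
\[
C_i(q)=c_i\,q\tp Aq,\qquad c_1,c_2>0 .
\]
The setting of Li and Su \cite{LS} is $m=1$, $A=1$, $w=1$. Their four types of players carry over as follows.

The \emph{best response} $R_i(y)$ to a rival output $y>0$ is the maximizer over $x\ge0$ of the strictly concave profit $\sum_kw_kx_k/(x_k+y_k)-C_i(x)$. It is characterized by
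\begin{equation}\label{eq:br}
A_ix\ge\frac{wy}{(x+y)^2},\qquad\text{with equality wherever }x_k>0 .
\end{equation}
In particular, marginal costs are positive at every best response, even if $A_i$ has negative entries.

A firm using \emph{local monopolistic approximation} (LMA) \cite{BNS} replaces each price function by its tangent at the current supply and expects the rival not to move. If its own output is $x>0$ and the rival's is $y>0$, it chooses the maximizer $S_i(x,y)$ over $z\ge0$ of
\begin{equation}\label{eq:lmaprofit}
\sum_k\frac{w_kz_k(Q_k+x_k-z_k)}{Q_k^2}-C_i(z).
\end{equation}
This maximizer is characterized by
\begin{equation}\label{eq:lma}
A_iz\ge\frac{w(Q+x-2z)}{Q^2},\qquad\text{with equality wherever }z_k>0 .
\end{equation}

\begin{model}[XY]
Firm 1 has type X and firm 2 has type Y. The rules for firm 1 are
\begin{align*}
&\text{B (boundedly rational):}&x(t+1)&=R_1(y(t)),\\
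&\text{A (adaptive):}&x(t+1)&=(1-K_1)x(t)+K_1R_1(y(t)),\quad 0<K_1<1,\\
&\text{L (LMA):}&x(t+1)&=S_1(x(t),y(t)).
\end{align*}
The rules for firm 2 are symmetric. Firm 2 may also have type R (rational), which means $y(t+1)=R_2(x(t+1))$. We put $K_i=1$ for types B and R. The nine models of \cite{LS} are BB, BR, AR, AB, AA, LB, LR, AL and LL.
\end{model}

By an \emph{equilibrium} we mean a positive fixed point. In all nine models this is a positive solution of
\begin{equation}\label{eq:eq}
A_1x=wy/Q^2,\qquad A_2y=wx/Q^2 .
\end{equation}
There is at most one. Indeed, it is a saddle point of $\sum_kw_kx_k/Q_k-C_1(x)+C_2(y)$, which is strictly concave in $x$ and strictly convex in $y$. The equilibrium is \emph{locally stable} if the Jacobian matrix has spectral radius less than $1$, and \emph{unstable} if the radius exceeds $1$. It is \emph{globally stable} if it is locally stable and every trajectory with positive initial outputs stays positive and converges to it.

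Two classes of positive definite matrices will appear. We call $A$ \emph{inverse-nonnegative} if $A^{-1}$ has no negative entry. A price-taking firm with such a cost never reduces the supply of one product when the price of another rises. We call $A=(a_{kl})$ a \emph{Stieltjes matrix} if $a_{kl}\le0$ for $k\ne l$, so that no product raises the marginal cost of another.

A Stieltjes matrix is inverse-nonnegative. To see this, let $Az\ge0$ and let $z^-$ be the negative part of $z$. Then $0\le(z^-)\tp Az\le-(z^-)\tp Az^-$, so $z\ge0$. The two classes coincide for $m\le2$ and differ from $m=3$ on, since
\[
\begin{bmatrix}3&-2&1\\-2&4&-2\\1&-2&3\end{bmatrix}^{-1}
=\frac14\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix}.
\]

\section{Method Description}

Our starting point is the following result of \cite{LS}, where the case of Model LL is credited to Bischi, Naimzada and Sbragia \cite{BNS}.

\begin{proposition}\label{prop:LS}
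Let $m=1$, $w=1$ and $C_i(q)=c_iq^2$. In each of the nine models, the equilibrium is locally stable for all $c_1,c_2>0$ and all adjustment speeds in $(0,1)$.
\end{proposition}

With linear costs, eight of the models lose stability when the firms are very unequal. Proposition \ref{prop:LS} is therefore read in \cite{LS} as an extension of Fisher's finding \cite{Fisher} that increasing marginal costs stabilize an oligopoly. Our main result says which quadratic costs have this effect.

\begin{theorem}\label{th:main}
Let the costs be $c_iq\tp Aq$ with $A$ symmetric and positive definite. Fix one of the nine models and its adjustment speeds. The equilibrium is locally (respectively, globally) stable for all $c_1,c_2>0$ and all $w>0$ if and only if $A$ satisfies the condition in Table \ref{tab:main}.
\end{theorem}

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\hline
Models & Local stability & Global stability\\
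\hline
BB, BR, AR, AB, AA & inverse-nonnegative & inverse-nonnegative\\
LB, LR, AL & inverse-nonnegative & Stieltjes\\
LL & no condition & Stieltjes\\
\hline
\end{tabular}
\caption{Necessary and sufficient conditions on $A$ for stability at all parameter values.}
\label{tab:main}
\end{table}

The local column follows from Theorems \ref{th:LL}--\ref{th:region} below, and the global column then follows from Theorems \ref{th:global}--\ref{th:exit}. Necessity is proved for proportional costs. The sufficiency results allow the firms to have unrelated matrices.

The sequels \cite{Li,LJ} of \cite{LS} add gradient players but keep a single product. Markets linked through costs were studied by Bulow, Geanakoplos and Klemperer \cite{BGK}, and general stability criteria for multiproduct oligopolies are given in \cite{OS,ZZ}. Closest in spirit is the work of Villena and Araneda \cite{VA}. They found that a joint quadratic cost can destabilize a duopoly when demands are linear and a firm adjusts each of its outputs separately. Our payoffs are also those of lottery contests on several battlefields, whose equilibria are analyzed in \cite{FO,XZZ}. For one contest with convex costs, Ghosh \cite{Gh23} proved that sequential best responses converge for identical players and can cycle otherwise. The convergence theorems of \cite{HS,Gh26} concern continuous time. We know of no earlier characterization like Theorem \ref{th:main}.

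The symbolic method of \cite{LS} treats one system of fixed size at a time. Since $m$ is arbitrary here, we use matrix inequalities instead, prepared in four steps.

\medskip
Step 1. We solve the equilibrium for proportional costs. Let
\[
\mathcal P(A)=\{z: z>0,\ Az>0\}.
\]
For every $w>0$ there is a unique $z\in\mathcal P(A)$ with $Az=w/z$, namely the minimizer of the strictly convex coercive function $\frac12z\tp Az-\sum_kw_k\log z_k$. This is a classical matrix scaling argument \cite{MO}. Conversely, every $z\in\mathcal P(A)$ arises from some $w>0$. Put
\[
r=\sqrt{c_1/c_2},\qquad s=\frac1{1+r},\qquad\kappa=(4c_1c_2)^{-1/4}.
\]
Then $2c_1\kappa^2=r=(1-s)/s$ and $2c_2\kappa^2=1/r$. Substitution in \eqref{eq:eq} shows that the equilibrium exists and equals
\begin{equation}\label{eq:closed}
x^*=s\kappa z,\qquad y^*=(1-s)\kappa z .
\end{equation}

\medskip
Step 2. We measure the convexity of the cost relative to its marginal costs. For $z\in\mathcal P(A)$, the eigenvalue problem
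\begin{equation}\label{eq:pencil}
Ae=\theta\,[Az/z]\,e
\end{equation}
involves two positive definite matrices. It thus has positive eigenvalues and a basis of real eigenvectors. The smallest eigenvalue is
\[
\theta_A(z)=\min_{e\ne0}\frac{e\tp Ae}{e\tp[Az/z]e},
\]
and $\theta_A(z)\le1$ because $e=z$ gives $\theta=1$. For one product, the analogous quantity $qC''/C'$ is $1$ for a quadratic cost and $0$ for a linear cost.

Suppose that $A$ is inverse-nonnegative. The nonnegative matrix $A^{-1}[Az/z]$ fixes $z$, so conjugation by $[z]$ turns it into a stochastic matrix. Its eigenvalues $1/\theta$ are therefore at most $1$, and $\theta_A(z)=1$.

Suppose instead that $A^{-1}$ has a negative entry. Then the open convex set $\{z:Az>0\}$ contains a point $z''$ with a negative component. By Step 1 it also contains a point $z'>0$. Perturb $z''$ so that the ratios $z_k''/z_k'$ are distinct. The segment from $z'$ to $z''$ then leaves the positive orthant at a point $z^0$ with exactly one zero component, say $z_l^0=0$. As $z\to z^0$ within $\mathcal P(A)$, the $l$th unit vector gives $\theta_A(z)\le a_{ll}z_l/(Az)_l\to0$. We have proved a zero--one law.

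\begin{lemma}\label{lem:01}
Let $A$ be symmetric and positive definite.
\begin{enumerate}
\item[(i)] If $A$ is inverse-nonnegative, then $A\succeq[Az/z]$ for every $z\in\mathcal P(A)$.
\item[(ii)] Otherwise there is $z^0\ge0$ with exactly one zero component and $Az^0>0$, and the infimum of $\theta_A$ over $\mathcal P(A)$ is $0$.
\end{enumerate}
\end{lemma}

Step 3. We treat existence when $A_1$ and $A_2$ are inverse-nonnegative but not necessarily proportional. Let $y>0$ and $x=R_i(y)$. By \eqref{eq:br} we have $A_ix>0$, hence $x>0$, and \eqref{eq:br} holds with equality. It follows that $x\tp A_ix\le\frac14\sum_kw_k$. So all components of all best responses are bounded by a constant $M$. Choose $\delta\in(0,M)$ below all the numbers $(A_i^{-1})_{kk}w_k/(4M)$. If $y\in[\delta,M]^m$ and $x_k<\delta$, then
\[
x_k\ge(A_i^{-1})_{kk}\frac{w_ky_k}{(x_k+y_k)^2}\ge(A_i^{-1})_{kk}\frac{w_k}{4y_k}>\delta,
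\]
which is absurd. Thus the continuous maps $R_1,R_2$ send $[\delta,M]^m$ into itself, and $R_1\circ R_2$ has a fixed point by Brouwer's theorem.

\begin{lemma}\label{lem:exist}
If $A_1$ and $A_2$ are inverse-nonnegative, then best responses to positive outputs are positive, and the equilibrium exists.
\end{lemma}

Step 4. We linearize all the models at once. Near an equilibrium, \eqref{eq:br} and \eqref{eq:lma} hold with equality and define smooth maps. At the equilibrium, let
\[
D_1=[2wy/Q^3],\quad D_2=[2wx/Q^3],\quad G=[w(x-y)/Q^3],\quad H_i=A_i+D_i .
\]
Write $(u,v)$ for the current deviation from the equilibrium and $(u',v')$ for the next one. Differentiating \eqref{eq:br} for firm 1 gives $H_1u'=Gv$. Differentiating \eqref{eq:lma} gives $(H_1+D_2)u'=D_2u+Gv$. Hence every model has the linearization
\begin{equation}\label{eq:lin}
(H_1+E_1)u'=E_1u+Gv,\qquad(H_2+E_2)v'=E_2v-Gu,
\end{equation}
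where $E_i=D_{3-i}$ for type L and $E_i=(1/K_i-1)H_i$ for the other types. If firm 2 is rational, $Gu$ is replaced by $Gu'$. In all cases $E_i\succeq0$.

\medskip
Model LL is a first illustration. Put $d=(x-y)/Q$ and $\Lambda=[w/Q^2]$, so that $D_1+D_2=2\Lambda$. Let $(u,v)$ be a complex eigenvector with eigenvalue $\lambda$. Multiply the equations \eqref{eq:lin} by the conjugate transposes $u\ct$ and $v\ct$, and add them:
\[
\lambda\bigl(u\ct(A_1+2\Lambda)u+v\ct(A_2+2\Lambda)v\bigr)
=\sum_k\Lambda_{kk}\Bigl(|u_k|^2+|v_k|^2+d_k(\bar u_k-\bar v_k)(u_k+v_k)\Bigr).
\]
Since $|u_k-v_k|\,|u_k+v_k|\le|u_k|^2+|v_k|^2$, we get $|\lambda|\le\max_k(1+|d_k|)/2<1$. This proves the following theorem.

\begin{theorem}\label{th:LL}
For Model LL with any positive definite $A_1,A_2$, the equilibrium is locally stable whenever it exists. The spectral radius is at most the largest equilibrium share of a firm in a market.
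\end{theorem}

\section{Stability Analysis}

\subsection{Models other than LL}\label{sec:local}

First let $A_1$ and $A_2$ be inverse-nonnegative. By Lemma \ref{lem:01}(i) and \eqref{eq:eq}, at the equilibrium
\[
H_1\succeq\left[\frac{wy(3x+y)}{xQ^3}\right],\qquad
H_2\succeq\left[\frac{wx(x+3y)}{yQ^3}\right].
\]
As $(3x+y)(x+3y)\ge3(x-y)^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|u\ct Gv|^2\le\tfrac13(u\ct H_1u)(v\ct H_2v)\qquad\text{for all }u,v\in\mathbb C^m .
\end{equation}
Suppose that $(u,v)$ is an eigenvector with $|\lambda|\ge1$. The first equation of \eqref{eq:lin} yields
\[
|u\ct Gv|\ge|\lambda|\,u\ct(H_1+E_1)u-u\ct E_1u\ge u\ct H_1u .
\]
The second yields $|u\ct Gv|\ge v\ct H_2v$ in the same way; for a rational firm it simply reads $H_2v=-Gu$. Together with \eqref{eq:cs}, these force $u=v=0$, a contradiction.

\begin{theorem}\label{th:local}
If $A_1$ and $A_2$ are inverse-nonnegative, then the equilibrium is locally stable in all nine models, for all $w>0$.
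\end{theorem}

For the converse, let the costs be proportional, with $A$ arbitrary. By \eqref{eq:closed},
\[
\Lambda=\kappa^{-2}[Az/z],\quad D_1=2(1-s)\Lambda,\quad D_2=2s\Lambda,\quad G=b\Lambda,\qquad\text{where }b=2s-1 .
\]
If $e$ solves \eqref{eq:pencil}, then $H_ie=h_i\Lambda e$ and $E_ie=g_i\Lambda e$, where
\[
h_1=r(2s+\theta),\qquad h_2=(2-2s+\theta)/r .
\]
Here $g_1=2s$ or $g_2=2-2s$ for a firm of type L, and $g_i=(1/K_i-1)h_i$ otherwise. So the plane spanned by $(e,0)$ and $(0,e)$ is invariant, and the Jacobian matrix splits into $m$ blocks of order two. Put
\begin{equation}\label{eq:mu}
k_i=\frac{h_i}{h_i+g_i}\in(0,1],\qquad
\mu=\frac{b^2}{h_1h_2}=\frac{(2s-1)^2}{(2s+\theta)(2-2s+\theta)} .
\end{equation}

Without a rational firm, the block is
\[
J=\begin{bmatrix}1-k_1&k_1b/h_1\\-k_2b/h_2&1-k_2\end{bmatrix}.
\]
Its trace and determinant are nonnegative, and $1-\Tr(J)+\Det(J)=k_1k_2(1+\mu)>0$. Thus Jury's criterion reduces to $1-\Det(J)>0$. This quantity has the sign of
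\[
\Delta(\theta)=h_1h_2+g_1h_2+g_2h_1-b^2 .
\]
With a rational firm, the block has eigenvalues $0$ and $1-k_1(1+\mu)<1$. The deciding quantity is then $2-k_1(1+\mu)$, which has the sign of
\[
\Delta(\theta)=h_1h_2+2g_1h_2-b^2 .
\]

In both cases $\Delta$ is continuous and strictly increasing on $\theta\ge0$. Hence the equilibrium is locally stable exactly when $\Delta(\theta_A(z))>0$, and it is unstable when $\Delta(\theta_A(z))<0$. If $\Delta(0)\ge0$, it is therefore locally stable for every $A$ and $w$. If $\Delta(0)<0$ and $A$ is not inverse-nonnegative, Lemma \ref{lem:01}(ii) and Step 1 provide a $w$ at which it is unstable. Substituting $s=1/(1+r)$ in $\Delta(0)\ge0$ gives Table \ref{tab:region}.

\begin{table}[htbp]
\centering
\begin{tabular}{ll@{\qquad}ll}
\hline
BB, BR & $3-2\sqrt2\le r\le3+2\sqrt2$ & AB & $K_1(1-r)^2\le4r$\\
LB & $r\le3+2\sqrt3$ & AL & $K_1(1+r)(1-3r)\le4r$\\
LR & $r\le7$ & AA & $K_1K_2(1+r)^2\le4r(K_1+K_2)$\\
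AR & $K_1(1+r)^2\le8r$ & &\\
\hline
\end{tabular}
\caption{The condition $\Delta(0)\ge0$, where $r=\sqrt{c_1/c_2}$.}
\label{tab:region}
\end{table}

\begin{theorem}\label{th:region}
Let the costs be $c_iq\tp Aq$, where $A$ is not inverse-nonnegative. In each model other than LL, the equilibrium is locally stable for all $w>0$ if and only if the condition in Table \ref{tab:region} holds. Otherwise it is unstable for some $w>0$. For fixed speeds, the condition fails for small $r$ in Model AL and for large $r$ in the other seven models.
\end{theorem}

For comparison, the block with $\theta=0$ is the Jacobian matrix of the one-product game with linear costs in the ratio $r$. Table \ref{tab:region} thus contains the linear-cost thresholds of Puu \cite{Puu}, Cavalli and Naimzada \cite{CN}, Agliari \cite{Ag}, and Li and Su \cite{LS}.\footnote{In \cite{LS} the linear-cost bounds for BB and BR are printed as $3\pm2\sqrt3$, and the inequality for AL has the opposite direction. The computation above gives the forms in the table.} The enlargement of the stability region that proportional quadratic costs guarantee is exactly the squaring of these critical ratios.

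As an example, take $q\tp Aq=q_1^2+q_2^2+2\epsilon q_1q_2$ with any $0<\epsilon<1$. Let $c_1/c_2=81$, and choose $w$ so that $z=(1,\epsilon/100)$. Then $\theta_A(z)<1/100$ and $s=1/10$, so $h_1<1.89$, $h_2<0.21$ and $b^2=0.64$. Models BB, BR, LB and LR are all unstable, however small $\epsilon$ is. The reason is that the marginal cost of the minor product is set mainly by the output of the major one. In the minor market, the cost is then almost linear.

\subsection{Models BB, BR, AR, AB and AA}

Let $A_1$ and $A_2$ be inverse-nonnegative, with equilibrium $(x^*,y^*)$. We construct a Lyapunov function. The shares $s=x^*/(x^*+y^*)$ now form a vector. By \eqref{eq:eq}, the weights $\pi_k=w_ks_k(1-s_k)$ satisfy
\[
\pi_k=x_k^*(A_1x^*)_k=y_k^*(A_2y^*)_k .
\]
Take any $y>0$, and let $x=R_1(y)$, $\xi=x/x^*$ and $\eta=y/y^*$. By Lemma \ref{lem:exist}, $x\in\mathcal P(A_1)$ and
\begin{equation}\label{eq:gamma}
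\frac{A_1x}{A_1x^*}=\gamma,\qquad\text{where }\gamma=\frac{\eta}{T^2},\quad T=s\xi+(1-s)\eta .
\end{equation}
The symmetry of $A_1$ gives $\sum_k\pi_k\gamma_k=\sum_k\pi_k\xi_k$. Lemma \ref{lem:01}(i), applied at the point $x$ and tested on the vector $x^*$, gives $\sum_k\pi_k\gamma_k/\xi_k\le\sum_k\pi_k$. Together,
\begin{equation}\label{eq:supply}
\sum_k\pi_k\sigma_k\le0,\qquad\text{where }\sigma=(\xi-1)(1-\gamma/\xi).
\end{equation}

The cost matrix plays no further role, and we can work in one market and drop the index $k$. Let $f(t)=(t-1)^2/t$. This function is convex, vanishes only at $1$, and satisfies $f(t)=f(1/t)$. For $0<s<1$ define
\[
\phi_s(\xi)=\begin{cases}
\frac34f(\xi),&\xi\ge1,\\[3pt]
\frac43f\bigl(\sqrt{\xi(s\xi+1-s)}\,\bigr),&0<\xi\le1 .
\end{cases}
\]
The square root is concave and increasing in $\xi$, and $f$ is convex and decreasing on $(0,1]$. Hence $\phi_s$ is convex on each side of its only zero $\xi=1$, which is its minimum, and so is convex on $(0,\infty)$.

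We claim that for all $\xi,\eta>0$, with $\gamma$ and $\sigma$ given by the formulas in \eqref{eq:gamma} and \eqref{eq:supply},
\begin{equation}\label{eq:key}
\phi_s(\xi)\le\tfrac34\phi_{1-s}(\eta)+\sigma .
\end{equation}

Assume first that $\xi\ge1$. With $\alpha=\xi-1$ and $\beta=\gamma-1$,
\[
\phi_s(\xi)-\sigma=\frac{\alpha(\beta-\alpha/4)}{\xi}.
\]
If $\gamma\le1$, this is nonpositive and \eqref{eq:key} holds. So let $\gamma>1$.

\emph{Case 1: $\xi\ge1$, $\eta\ge1$.} Since $\gamma>1$, we have $T<\sqrt\eta\le\eta$. As $T$ lies between $\xi$ and $\eta$, it follows that $1\le\xi\le T$, and so $1\le\xi\gamma\le\eta$. Moreover $(\xi\gamma-1)^2=(\gamma\alpha+\beta)^2\ge4\gamma\alpha\beta$. Therefore
\[
\phi_s(\xi)-\sigma\le\alpha\beta/\xi\le\tfrac14f(\xi\gamma)\le\tfrac14f(\eta)\le\tfrac34\phi_{1-s}(\eta).
\]

\emph{Case 2: $\xi\ge1$, $\eta\le1$.} Let $U'=(1-s)\eta+s$. Then $\eta\le U'\le T$, so $1<\gamma\le\eta/U'^2\le1/\sqrt{\eta U'}$. Hence $f(\gamma)\le\frac34\phi_{1-s}(\eta)$. It remains to note that
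\[
f(\gamma)-\frac{\alpha(\beta-\alpha/4)}{\xi}=\frac{(\beta-\alpha/2)^2+\alpha^2\beta/4}{\xi\gamma}\ge0 .
\]

Now assume that $\xi<1$, and put $\alpha=1-\xi$, $U=s\xi+1-s$ and $\rho=\sqrt{\xi U}$. Since $\xi\le U\le1$,
\[
\rho^2\le\xi\le\rho<1,\qquad\phi_s(\xi)=\tfrac43f(\rho),\qquad\sigma=\alpha(\gamma/\xi-1).
\]

\emph{Case 3: $\xi\le\eta\le1$.} Here $T\le\eta$ and $T\le U$, so $\gamma/\xi\ge1/\rho^2$. Thus
\[
\sigma\ge(1-\rho)(1-\rho^2)/\rho^2\ge2f(\rho)\ge\phi_s(\xi).
\]

\emph{Case 4: $\eta\le\xi<1$.} Let $\tau=\sqrt\eta/\xi$. Since $T\le\xi$, we have $\gamma\ge\tau^2$. Also $\phi_s(\xi)\le\frac43f(\xi)$ and $\frac34\phi_{1-s}(\eta)\ge f(\sqrt\eta)=f(\tau\xi)$. Consequently,
\begin{align*}
\tau\xi\Bigl(\tfrac34\phi_{1-s}(\eta)+\sigma-\phi_s(\xi)\Bigr)
&\ge(1-\tau+\tau\alpha)^2+\tau\alpha(\tau^2-1+\alpha)-\tfrac43\tau\alpha^2\\
&=(1+\tau\alpha)(1-\tau)^2+\alpha^2\tau(\tau-\tfrac13).
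\end{align*}
This is nonnegative for $\tau\ge\frac13$, and at least $\frac49-\frac1{36}$ for $\tau<\frac13$.

\emph{Case 5: $\xi<1\le\eta$.} Let $u=1/\rho>1$. From $T\le\eta U$ and $U\le1$ we get $\gamma/\xi\ge u^2/\eta$. By the inequality of arithmetic and geometric means,
\[
\tfrac34\phi_{1-s}(\eta)+\sigma
\ge\tfrac9{16}\eta+\frac{\frac9{16}+\alpha u^2}{\eta}-\tfrac98-\alpha
\ge\tfrac32\sqrt{\tfrac9{16}+\alpha u^2}-\tfrac98-\alpha .
\]
Squaring shows that the last expression is at least $\frac43f(u)=\phi_s(\xi)$ if
\[
\tfrac94\Bigl(\alpha(u^2-1)-\tfrac43f(u)\Bigr)\ge\Bigl(\alpha+\tfrac43f(u)\Bigr)^2 .
\]
Since $\rho^2\le\xi\le\rho$, we can write $\alpha=\omega(u-1)/u$ with $1\le\omega\le2$. After multiplication by $36u^2/(u-1)^2$, the required inequality becomes
\[
81\omega u(u+1)-108u-4(3\omega+4u-4)^2\ge0 .
\]
The left side is concave in $\omega$. It equals $17u^2+5u-4$ at $\omega=1$ and $98u^2-10u-16$ at $\omega=2$, and both are positive for $u>1$. This completes the proof of \eqref{eq:key}.

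\medskip
Returning to $m$ markets, define the convex functions
\[
\Phi_1(x)=\sum_k\pi_k\phi_{s_k}(x_k/x_k^*),\qquad
\Phi_2(y)=\sum_k\pi_k\phi_{1-s_k}(y_k/y_k^*).
\]
Sum \eqref{eq:key} with the weights $\pi_k$ and use \eqref{eq:supply}. Then do the same with the firms exchanged, which leaves the weights unchanged. For all $x,y>0$ we obtain
\[
\Phi_1(R_1(y))\le\tfrac34\Phi_2(y),\qquad\Phi_2(R_2(x))\le\tfrac34\Phi_1(x).
\]
Let $V(x,y)=\max\{\Phi_1(x),\Phi_2(y)\}$. By convexity, one move of a firm of type B or A leaves its $\Phi_i$ at most $(1-K_i)V+\frac34K_iV$. For a rational firm, the new $\Phi_2$ is at most $\frac34$ of the new $\Phi_1$. Finally, $V\to0$ forces convergence to the equilibrium. With Lemma \ref{lem:exist} and Theorem \ref{th:local}, this proves the following theorem.

\begin{theorem}\label{th:global}
Let $A_1$ and $A_2$ be inverse-nonnegative. For Models BB, BR, AR, AB and AA, the equilibrium is globally stable for all $w>0$. Every trajectory with positive initial outputs satisfies
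\[
V(x(t),y(t))\le\Bigl(1-\tfrac14\min\{K_1,K_2\}\Bigr)^tV(x(0),y(0)).
\]
\end{theorem}

\subsection{Models LL, LB, LR and AL}

First let $A_1$ and $A_2$ be Stieltjes matrices. For a positive state $(x,y)$, keep the notation $s$, $\xi=x/x^*$ and $\eta=y/y^*$. Let $\ell(x,y)$ be the largest of the numbers $\xi_k^{\pm1},\eta_k^{\pm1}$. Its logarithm is the distance to the equilibrium in Thompson's metric \cite{Th}.

Suppose that $\ell(x,y)\le\lambda$ with $\lambda>1$. We show that, for $x'=R_1(y)$ and for $x'=S_1(x,y)$, all components of $\zeta=x'/x^*$ lie in the open interval $(1/\lambda,\lambda)$. For any real vector $x'$,
\[
(A_1x')_k-\zeta_k(A_1x^*)_k=\sum_{l\ne k}(A_1)_{kl}\,x_l^*(\zeta_l-\zeta_k).
\]
Hence $\gamma=A_1x'/A_1x^*$ obeys the maximum principle
\begin{equation}\label{eq:max}
\gamma_k\ge\zeta_k\ \text{ where $\zeta$ is largest},\qquad
\gamma_k\le\zeta_k\ \text{ where $\zeta$ is smallest}.
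\end{equation}

Let $x'=R_1(y)$, which is positive by Lemma \ref{lem:exist}. Then $\gamma=\eta/T^2$ with $T=s\zeta+(1-s)\eta$. If the largest $\zeta_k$ is at least $\lambda$, then $T_k\ge\eta_k$ and $T_k>1/\lambda$, so $\gamma_k\le1/T_k<\lambda$. If the smallest $\zeta_k$ is at most $1/\lambda$, then $T_k\le\eta_k$ and $T_k<\lambda$, so $\gamma_k\ge1/T_k>1/\lambda$. Both conclusions contradict \eqref{eq:max}.

Next let $x'$ solve the nonsingular linear system given by equality in \eqref{eq:lma}. Now
\[
\gamma=\frac{T+s\xi-2s\zeta}{(1-s)T^2},\qquad\text{with }T=s\xi+(1-s)\eta\in[1/\lambda,\lambda]^m .
\]
If the largest $\zeta_k$ is at least $\lambda$, then \eqref{eq:max} and $\xi_k\le\lambda$ give $s_k/T_k+(1-s_k)T_k\le1/\lambda$. If the smallest is at most $1/\lambda$, then \eqref{eq:max} and $\xi_k\ge1/\lambda$ give $s_k/T_k+(1-s_k)T_k\ge\lambda$. Neither is possible, since a proper convex combination of $T_k$ and $1/T_k$ lies in $(1/\lambda,\lambda)$. In particular $x'>0$, so $x'=S_1(x,y)$.

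The same holds for firm 2. It passes to an adaptive firm by convexity, and to a rational firm by applying it to $(x(t+1),y(t))$. So each model maps the positive orthant continuously into itself and strictly decreases $\ell$ away from the equilibrium. The sublevel sets of $\ell$ are compact. Every trajectory thus has a nonempty invariant limit set on which $\ell$ is constant, and this set can only be the equilibrium. Local stability comes from Theorem \ref{th:local}.

\begin{theorem}\label{th:stieltjes}
If $A_1$ and $A_2$ are Stieltjes matrices, then the equilibrium is globally stable in all nine models, for all $w>0$.
\end{theorem}

Now suppose that $(A_i)_{jl}>0$ for some $j\ne l$. Let $\mathcal U_N$ be the nonempty open set of positive states with
\[
1<Q_j<2,\qquad Q_l>N,\qquad Q_k<1/N\quad(k\ne j,l).
\]
We claim that for large $N$ the LMA output $z$ of firm $i$ has $z_l=0$ throughout $\mathcal U_N$. Otherwise, take states in $\mathcal U_N$ with $z_l>0$ along a sequence $N\to\infty$. The maximum of \eqref{eq:lmaprofit} is nonnegative, and the firm's own output is at most $Q$, so
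\[
C_i(z)+\sum_kw_k(z_k/Q_k-1)^2\le\sum_kw_k .
\]
Thus $z$ is bounded and $z_k\to0$ for $k\ne j,l$. The $l$th condition in \eqref{eq:lma} is an equality whose right side tends to $0$. Hence $(A_i)_{ll}z_l+(A_i)_{jl}z_j\to0$, and so $z\to0$. In the $j$th condition, the left side then tends to $0$, while the right side has lower limit at least $w_j/2$. This contradiction proves the claim.

\begin{theorem}\label{th:exit}
Suppose that the cost matrix of an LMA firm is not a Stieltjes matrix. For every $w>0$ there is a nonempty open set of positive states from which this firm stops making some product in the next period. Hence no equilibrium is globally stable. In Model LL with proportional costs, both firms drop the same product on such a set, and its price becomes undefined.
\end{theorem}

What fails here is positivity. For Models LB, LR and AL we make no claim about a continuation of the trajectory from the boundary.

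\subsection{Chaos in Models BB and BR}

Puu \cite{Puu} found chaos in the one-product game with linear costs. We show that his map can be embedded, up to a small perturbation, in every family of proportional costs that is not covered by Theorem \ref{th:global}. The persistence argument is the method of covering relations \cite{ZG}, and we give it in full.

Let $A$ fail to be inverse-nonnegative, and take $z^0$ from Lemma \ref{lem:01}(ii), numbered so that $z^0_m=0$. A bar denotes restriction to the first $m-1$ products. Choose $w_k=z_k^0(Az^0)_k$ for $k<m$. By Step 1, the game on these $m-1$ products has the equilibrium $\bar x^*=s\kappa\bar z^0$, $\bar y^*=(1-s)\kappa\bar z^0$.

By Section \ref{sec:local}, the derivative of $\bar R_1\circ\bar R_2$ at $\bar x^*$ is diagonalizable, with eigenvalues $-\mu$ given by \eqref{eq:mu}. The finitely many values of $\theta$ do not depend on $c_1,c_2$, and for each of them $\mu=1$ holds for at most two values of $s$. So we can fix $c_1,c_2$ with $r\le1/9$ such that no eigenvalue has modulus $1$.

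At the outputs $(\bar x^*,0)$ and $(\bar y^*,0)$, the marginal costs of the last product are $ra$ and $a$, where $a=2c_2(1-s)\kappa(Az^0)_m>0$. Put $w_m=\varepsilon a$, and write
\[
x=(\bar x,\varepsilon X),\qquad y=R_2(x)=(\bar y,\varepsilon Y),\qquad F(x)=R_1(y)=(\bar x',\varepsilon X').
\]
In these variables the equalities in \eqref{eq:br} extend smoothly to $\varepsilon=0$. Those for the last product are
\[
\frac{aX}{(X+Y)^2}=\bigl(A_2(\bar y,\varepsilon Y)\bigr)_m,\qquad
\frac{aY}{(X'+Y)^2}=\bigl(A_1(\bar x',\varepsilon X')\bigr)_m .
\]
At $\varepsilon=0$ the others give $\bar y=\bar R_2(\bar x)$ and $\bar x'=\bar R_1(\bar y)$ for $\bar x$ near $\bar x^*$. If moreover $\bar x=\bar x^*$, we obtain Puu's map
\[
X'=P(X)=\sqrt{Y/r}-Y,\qquad Y=\sqrt X-X .
\]

Since $r\le1/9$, the function $P$ is positive on $(0,1)$, tends to $0$ at both ends, and exceeds $1$ at $X=1/16$ and $X=1/4$. Choose $X_0\in(0,1/16)$ with $P(X_0)<1/4$, and then $X_1\in(1/4,1)$ with $P(X_1)<X_0$. Let $I_0=[X_0,1/16]$ and $I_1=[1/4,X_1]$. For $(i,i')\ne(0,0)$, the endpoints of $I_i$ are mapped strictly to opposite sides of $I_{i'}$.

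Take eigenvector coordinates $u_1,\dots,u_{m-1}$ centered at $\bar x^*$. Let $W$ be the cube $|u_j|\le\delta$, and let $Z_i=W\times I_i$. For small $\delta$ and $\varepsilon=0$, the map $F$ has the following properties on $Z_0\cup Z_1$.
\begin{enumerate}
\item[(a)] If the $j$th eigenvalue has modulus less than $1$, then $|u_j\circ F|<\delta$.
\item[(b)] If it is less than $-1$, then $u_j\circ F<-\delta$ on the face $u_j=\delta$, and $u_j\circ F>\delta$ on the face $u_j=-\delta$.
\item[(c)] If $(i,i')\ne(0,0)$, then $X\circ F$ lies strictly below $I_{i'}$ on one of the two faces $W\times\partial I_i$, and strictly above it on the other.
\end{enumerate}
At $\varepsilon=0$ the solution $(\bar y,Y,\bar x',X')$ is positive, and the Jacobian matrix of the equalities in these unknowns is block triangular and nonsingular. By the implicit function theorem and compactness, small $\varepsilon>0$ gives uniformly close positive solutions. By \eqref{eq:br} they are the true best responses. Fix $\varepsilon>0$ so small that (a)--(c) still hold.

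We use the Poincar\'e--Miranda theorem \cite{Ku}: a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $j$, its $j$th component is positive on one of the two $j$th faces and negative on the other. Let $(i_t)$, $t\in\mathbb Z/n$, be a cyclic word in $0,1$ without two consecutive zeros. On $\prod_tZ_{i_t}$ consider the map with components $F(p_t)-p_{t+1}$. A component of kind (a) has opposite signs on the corresponding faces for $p_{t+1}$. A component of kind (b) or (c) has opposite signs on the corresponding faces for $p_t$. This matches the components bijectively with the coordinates. So there is a zero, that is, a periodic orbit with $p_t\in Z_{i_t}$.

Since $Z_0$ and $Z_1$ are disjoint, the words $1,01,011,\dots$ give all minimal periods. Let $\Omega$ be the closure of the union of the orbits obtained from all the admissible words. It is compact and invariant. Itineraries map it continuously onto the shift of sequences without two consecutive zeros, because periodic sequences are dense in this shift. The entropy of that shift is $\log\frac{1+\sqrt5}2$. Finally, on the positive states $(x,R_2(x))$ with $x\in\Omega$, one period of Model BR and two periods of Model BB act as $F$. We arrive at the following theorem.

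\begin{theorem}\label{th:chaos}
Let the costs be $c_iq\tp Aq$, where $A$ is not inverse-nonnegative. There are $c_1,c_2>0$ and $w>0$ such that Model BR has a compact invariant set of positive states with periodic orbits of every minimal period and topological entropy at least $\log\frac{1+\sqrt5}2$. The same holds for the second iterate of Model BB.
\end{theorem}

We do not claim that this set is attracting. Theorems \ref{th:global} and \ref{th:chaos} leave no intermediate case for Models BB and BR with proportional costs: a matrix $A$ gives either global convergence at all parameter values or a chaotic invariant set at some.

\end{document}
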